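# Curvature Rank: Which Estimands Can Be Debiased with Finitely Many Machine-Learning Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration weighting corrects a selective labeled sample by balancing a few machine-learning predictions against unlabeled data. For a mean, one prediction makes the estimator doubly robust. We determine the smooth estimands for which finitely many predictions suffice. The criterion is the rank of the second derivative of the estimand along its level sets. If this rank is bounded, the estimand generically solves a finite system of ordinary estimating equations. Calibration is then efficient under the product-rate condition, however slow the polynomial rate of the baseline weights. If the rank is unbounded, every estimator that uses a bounded number of outcome regressions needs baseline weights that converge at rate $n^{-1/4}$ to be uniformly root-$n$ consistent. This holds even when the regressions are exact and chosen adaptively. We also find the best calibration basis of each dimension, with its exact bias constant. The Cox marginal hazard ratio has infinite rank. Under a mild condition on the risk sets, any bias left after balancing its predicted influence function favors the treatment.

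## 1. Introduction

Labeled data often come from a population other than the one of interest, while covariates from the right population are easy to obtain. The usual remedy is to weight the labeled units. The weights must be estimated, and their error passes to the final estimate.

Calibration reduces this error by making the weighted sample reproduce selected target totals (Deville and Särndal, 1992; Wu and Sitter, 2001). Lee and Kim (2026) proposed machine-learning-assisted generalized entropy calibration (MEC), which balances a small number of cross-fitted predictions. They prove efficiency for a mean with known baseline weights, and propose the same recipe for general weighted estimating equations. For a difference of means they recover a doubly robust estimator, and attribute this to linearity. They leave open when MEC is efficient under weak assumptions for other estimands, and whether the answer must be found case by case.

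The question reaches beyond calibration. If the baseline weights have error $\delta$, balancing the predicted influence function leaves a bias of order $\delta^2$. This is negligible when $\delta=o(n^{-1/4})$. Double robustness is the ability to do better, so that a good outcome model compensates for poor weights. A mean needs one outcome regression for this. Existing doubly robust estimators of a hazard ratio model the entire conditional distribution (Luo et al., 2025). To our knowledge, it has not been known what separates these two cases.

In this paper, we show that they are separated by one integer, which we call the **curvature rank**. Our main theorem proves the equivalence of three properties of a smooth estimand:

1. Its curvature rank is bounded.
2. It generically solves finitely many ordinary estimating equations.
3. Some estimator based on finitely many outcome regressions tolerates baseline weights slower than $n^{-1/4}$.

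The third property concerns all estimators, including targeted learning and double machine learning. When the properties hold, an iterated form of MEC is efficient.

Section 2 gives the setup and Section 3 discusses earlier work. Section 4 defines the curvature rank and derives optimal calibration bases. Section 5 contains the main theorem, and Section 6 treats weighted Cox regression. Sections 7 and 8 discuss scope and open questions. All proofs are in the Appendix.

## 2. Basic setup

We observe a labeled sample $(X_j,Y_j)$, $j\le n$, drawn i.i.d. from $P$. We also observe an independent unlabeled sample $\tilde X_i$, $i\le N$, drawn i.i.d. from the target covariate law $w_0P_X$. The two empirical measures are $P_n$ and $\tilde P_N$, and $n/N\to f\in(0,1)$. We write $P\varphi$ for an integral and $\|\cdot\|$ for the $L_2(P)$ norm.

A *weight function* is a function of $x$ that is bounded above and away from zero. If $Pw=1$, it defines an outcome law by $Q_w\varphi=\mathbb E\{w(X)\varphi(Y)\}$. The true weight function $w_0$ is unknown, and the target parameter is
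$$\theta_0=\Psi(Q_0),\qquad Q_0=Q_{w_0}.$$
The analyst has a baseline weight function $d$, fitted on other data and treated as fixed.

Fix a probability measure $\nu$ on the outcome space. Let $\mathcal B$ be the bounded measurable functions with the supremum norm. Let $\mathcal Q\subset\mathcal B$ be the probability densities that are bounded away from zero, and use the same letter for a density and its law. We assume $Q_0\in\mathcal Q$, so that every $Q_w$ lies in $\mathcal Q$. The directions in $\mathcal Q$ form the space $V=\{v\in\mathcal B:\nu v=0\}$.

**Assumptions**

**A1.** $\Psi$ is Fréchet differentiable on $\mathcal Q$, with $\Psi'(Q)v=\nu(\dot\Psi_Qv)$ and $Q\dot\Psi_Q=0$. The map $Q\mapsto\dot\Psi_Q\in\mathcal B$ is twice continuously differentiable. There is a bounded symmetric kernel $\ddot\Psi_Q$ with
$$\Psi''(Q)(v,v')=\iint\ddot\Psi_Q(y,y')\,v(y)v'(y')\,\nu(dy)\nu(dy').$$

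**A2.** $\Psi'(Q)\ne0$ for every $Q\in\mathcal Q$.

Assumption A1 asks for bounded first- and second-order influence functions. Assumption A2 excludes laws at which the estimand is degenerate.

We say that $\Psi$ is **given by $k$ estimating equations near $Q_*$** if there are continuously differentiable maps $\eta\mapsto\psi_\eta\in\mathcal B^k$ and $\eta\mapsto\vartheta(\eta)\in\mathbb R$, defined near some $\eta_*\in\mathbb R^k$, with two properties:

- $Q_*\psi_{\eta_*}=0$, and $Q_*\partial_\eta\psi_{\eta_*}$ is invertible.
- For $Q$ near $Q_*$, we have $\Psi(Q)=\vartheta(\eta(Q))$, where $\eta(Q)$ is the local root of $Q\psi_\eta=0$.

These equations are averages over individual units. The Cox score does not have this form, because it contains risk-set averages.

A **$p$-regression estimator** is any measurable, possibly randomized rule that uses both samples, the function $d$, and at most $p$ queries. In each query it names a function $\varphi\in\mathcal B$ and receives the entire function $x\mapsto\mathbb E\{\varphi(Y)\mid X=x\}$. The choice of $\varphi$ may depend on the samples and on earlier answers. Exact answers make our lower bound stronger. The upper bound allows errors.

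## 3. Related works

### 3.1 Calibration on machine-learning predictions

Let $G$ be a twice continuously differentiable generator on $(0,\infty)$, with $g=G'$ and $g'>0$. Let $h=(1,h_1,\dots,h_p)$ be a basis of bounded functions of $x$. We say that it has $p$ *features*, not counting the intercept. The Bregman projection used by Lee and Kim (2026) gives weights
$$\hat w=g^{-1}\{g(d)+\hat\lambda^\top h\},\qquad P_n(\hat wh)=\tilde P_Nh.\tag{1}$$
Their population counterpart is
$$w^*=g^{-1}\{g(d)+\lambda^\top h\},\qquad P\{(w^*-w_0)h\}=0.\tag{2}$$
Whenever (2) defines a weight function, we call $\Psi(Q_{w^*})-\theta_0$ the **calibration bias**. For the mean with $h=(1,\mathbb E[Y\mid X])$, it is zero for every $d$.

Robustness of this kind is known for means and regression coefficients (Han, 2014; Zhao and Percival, 2017). For other estimands, Breslow et al. (2009) calibrate on predicted influence functions. Lee, Kwon and Kim (2026) develop MEC for the Cox model, with a consistency theorem and a variance comparison. Two questions remain.

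**I. Choice of basis.** Which features should be balanced beyond the predicted influence function, and how much bias must remain?

**II. Scope.** For which estimands can finitely many predictions remove this bias, by calibration or by any other method?

### 3.2 Double robustness and estimating equations

Augmented estimators attain the product of the two nuisance errors (Robins et al., 1994; Chernozhukov et al., 2018). Rotnitzky et al. (2021) characterize the influence functions with this mixed-bias form. Kallus et al. (2024) avoid learning a continuum of regressions by localizing an estimating equation at a pilot estimate. Our Theorem 5.1 iterates their idea. They take the estimating equation as given, whereas we show that its existence is necessary. Our lower bound hides information in a random function of the covariates, following Robins and Ritov (1997), and is structure-agnostic in the sense of Balakrishnan et al. (2023).

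In the theory of elicitation, a suitably continuous functional solves one estimating equation exactly when its level sets are convex (Osband, 1985; Lambert et al., 2008; Steinwart et al., 2014). Frongillo and Kash (2021) study how many auxiliary parameters are needed, with sharp results for Bayes risks. Theorem 4.2 gives a local criterion for any number of equations. Its geometric ingredient is the classical theorem that a hypersurface with a degenerate Gauss map is ruled (Chern and Lashof, 1957; Hartman and Nirenberg, 1959). We prove the Banach-space version that we need.

## 4. Curvature and the calibration basis

### 4.1 Curvature rank

The tangent space to the level set of $\Psi$ at $Q$ is $T_Q=\{v\in V:\Psi'(Q)v=0\}$. Let $r^+(Q)$ be the supremum of the dimensions of subspaces of $T_Q$ on which $\Psi''(Q)$ is positive definite. Define $r^-(Q)$ in the same way for negative definiteness. The **curvature rank** at $Q$ and its supremum are
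$$r(Q)=r^+(Q)+r^-(Q),\qquad r=\sup_{Q\in\mathcal Q}r(Q).$$

The table gives examples for continuously distributed, bounded outcomes. In it, $\Delta_v(t)=\nu(v\,1\{y\le t\})$.

| Estimand | $\Psi''(Q)(v,v)$ on $T_Q$ | Rank |
|---|---|---|
| Mean, ratio of means | $0$ | $0$ |
| Variance | $-2\{\nu(vy)\}^2$ | $1$ |
| Covariance | $-2\nu(vy_1)\nu(vy_2)$ | $2$ |
| Gini mean difference | $-4\int\Delta_v(t)^2dt$ | $\infty$ |
| Cox log hazard ratio | see Section 6 | $\infty$ |

### 4.2 Optimal basis of a given dimension

We first answer question I for a fixed data law. Define the predicted influence functions
$$\phi(x)=\mathbb E\{\dot\Psi_{Q_0}(Y)\mid X=x\},\qquad\phi_2(x,x')=\mathbb E\{\ddot\Psi_{Q_0}(Y,Y')\mid X=x,X'=x'\},$$
where $(X',Y')$ is an independent copy of $(X,Y)$. Put $q=1/g'(w_0)$ and $\|v\|_G^2=P(v^2/q)$. The mean Bregman divergence between $w_0+tv$ and $w_0$ is then asymptotic to $t^2\|v\|_G^2/2$.

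Consider the quadratic form $H(v,v)=\mathbb E\{\phi_2(X,X')v(X)v(X')\}$ on
$$T=\{v\in L_2(P_X):Pv=P(\phi v)=0\}.$$
Relative to $\|\cdot\|_G$, let its positive eigenvalues be $\kappa_1^+\ge\kappa_2^+\ge\cdots$ and its negative eigenvalues be $-\kappa_1^-\le-\kappa_2^-\le\cdots$. Let $e_k^\pm$ be the corresponding orthonormal eigenfunctions. Finite lists are padded with zeros.

For a basis $h$, let $w_t^*$ solve (2) with baseline $d=w_0+tv$. The worst-case bias per unit of divergence is
$$\beta(h)=\sup_{v\ \text{bounded},\ \|v\|_G>0}\ \limsup_{t\to0}\frac{|\Psi(Q_{w_t^*})-\theta_0|}{t^2\|v\|_G^2/2}.$$

**Theorem 4.1.** *Assume A1, and suppose that $\phi$ is not constant. For every $p\ge1$, the minimum of $\beta(h)$ over bases with at most $p$ features is*
$$\min_h\beta(h)=\max(\kappa_p^+,\kappa_p^-).$$
*It is attained by the features*
$$\phi\qquad\text{and}\qquad\frac{\sqrt{\kappa_k^+}\,e_k^++\sqrt{\kappa_k^-}\,e_k^-}{q},\quad k=1,\dots,p-1.\tag{3}$$

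The lower bound is an eigenvalue interlacing argument. In (3), each additional feature makes one positive and one negative contribution to the bias cancel.

### 4.3 From second-order to exact robustness

Theorem 4.1 concerns only the quadratic term of the bias. The next result shows that a bounded rank removes all higher-order terms as well.

**Theorem 4.2.** *Assume A1–A2 and $r<\infty$. Then:*

**(i) Representation.** *Near every law in a dense open subset of $\mathcal Q$, $\Psi$ is given by at most $r+1$ estimating equations.*

**(ii) Exact double robustness.** *If $r(Q_0)=r$, there are $\psi^{(0)},\dots,\psi^{(r)}\in\mathcal B$ such that $\Psi(Q)=\Psi(Q_0)$ for every $Q\in\mathcal Q$ with $Q\psi^{(i)}=Q_0\psi^{(i)}$, $0\le i\le r$. Consequently, the $r+1$ features $\mathbb E\{\psi^{(i)}(Y)\mid X\}$ have zero calibration bias for every generator and every baseline weight function.*

The hypothesis involves only second derivatives, yet (ii) allows arbitrarily large misspecification of the weights.

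The number of equations in (i) is optimal up to a factor of two. Indeed, $k$ equations make $\Psi$ locally constant along a subspace of codimension at most $k-1$ in $T_Q$. This forces $r^\pm(Q)\le k-1$.

## 5. Statistical properties

### 5.1 Asymptotic theory of iterated MEC

Suppose that $\Psi$ is given by $k$ estimating equations near $Q_*$. Fix $J\ge1$, and split both samples into $J+1$ equal folds. In round $j=0,\dots,J$, use fold $j$ to solve
$$P_n\{\hat w(\psi_\eta-\hat m_j)\}+\tilde P_N\hat m_j=0\tag{4}$$
over a small fixed ball around $\eta_*$. Call the root $\hat\eta_j$.

Round $0$ uses $\hat m_0=0$ and $\hat w=d$. For $j\ge1$, the function $\hat m_j$ is the learner's regression of $\psi_{\hat\eta_{j-1}}(Y)$ on $X$, and $\hat w$ is given by (1) with $h=(1,\hat m_j)$. The terms in $\hat m_j$ then cancel, so (4) is the MEC equation $P_n(\hat w\psi_\eta)=0$. Keeping $\hat w=d$ in every round gives the *augmented version*.

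Finally, rotate the folds and let $\hat\theta$ be the average of the resulting values of $\vartheta(\hat\eta_J)$. A single pass uses $kJ$ regressions.

We assume that the learner is trained on other data. Its outputs are uniformly bounded and lie within $\delta_m$ of the requested regression functions in $L_2(P)$.

**Theorem 5.1.** *Assume A1, and let $\Psi$ be given by $k$ estimating equations near $Q_*$. Let $C<\infty$ and $\delta_d,\delta_m\to0$. There is a neighborhood $O$ of $Q_*$ such that, uniformly over problems with $Q_0\in O$, $C^{-1}\le w_0,d\le C$ and $\|d-w_0\|\le\delta_d$, the augmented version satisfies*
$$\hat\theta-\theta_0=P_n\{w_0(\dot\Psi_{Q_0}-\phi)\}+\tilde P_N\phi+O_p(\delta_d\delta_m+\delta_d^{J+1})+o_p(n^{-1/2}).\tag{5}$$
*The MEC version satisfies (5) if, in addition, the Gram matrix of $(1,\mathbb E\{\psi_{\eta(Q_0)}(Y)\mid X\})$ has eigenvalues bounded away from zero. A single pass satisfies (5) with the empirical measures of its last fold.*

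The two leading terms form the efficient linear statistic when the two covariate laws are unrestricted. For the mean with $w_0=1$, their variance is the one obtained by Lee and Kim (2026).

### 5.2 A lower bound for all estimators

**Theorem 5.2.** *Assume A1, and suppose that $\max\{r^+(Q),r^-(Q)\}>p$ at some $Q\in\mathcal Q$. There are $c,\delta_0>0$, depending only on $\Psi$, $Q$ and $p$, with the following property. For all $n$, $N$ and $0<\delta\le\delta_0$, there is a finite covariate space on which every $p$-regression estimator satisfies*
$$\mathbb P\{|\hat\theta-\theta_0|\ge c\delta^2\}\ge\tfrac12$$
*in some problem with uniform labeled covariates, labeled outcome law $Q$, $d\equiv1$ and $\sup_x|w_0(x)-d(x)|\le\delta$.*

The estimator may use its predictions in any way. It may combine them with the baseline weights, impose nonlinear constraints, or choose its queries at random.

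### 5.3 The characterization

Fix $a\in(0,1/4)$. For $O\subset\mathcal Q$, let $\mathcal M_n(O)$ contain all problems, on any covariate space, with
$$Q_0\in O,\qquad\tfrac12\le w_0,d\le2,\qquad\|d-w_0\|\le n^{-a}.$$
Our main theorem answers question II.

**Theorem 5.3.** *Under A1–A2, the following are equivalent.*

**(i) Bounded curvature rank.** *$r<\infty$.*

**(ii) Finitely many estimating equations.** *For some $k$, $\Psi$ is given by at most $k$ estimating equations near every law in a dense open subset of $\mathcal Q$.*

**(iii) Finitely many regressions.** *For some $p$, every law in a dense open subset of $\mathcal Q$ has a neighborhood $O$ for which a sequence of $p$-regression estimators is root-$n$ consistent uniformly over $\mathcal M_n(O)$.*

*When these conditions hold, one may take $k=r+1$ and $p=(r+1)J$, where $J=\lceil1/(2a)\rceil$. With this $J$, the estimator of Theorem 5.1 is efficient whenever $n^{-a}\delta_m=o(n^{-1/2})$.*

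Conditions (i) and (ii) do not involve $a$, so there is no intermediate case. Either finitely many regressions tolerate every polynomial rate for the baseline weights, or they tolerate no polynomial rate slower than $n^{-1/4}$. Linearity of the estimand is not needed, and one calculation of a second derivative decides which case applies.

## 6. Weighted Cox regression

We consider the externally controlled trial of Lee and Kim (2026, Example 3). Let $Y$ be the control event time, with conditional survival function $S(t\mid x)$. Let $S=e^{-\Lambda}$ be its marginal survival function in the target population. The treated arm has marginal hazard $e^{\theta_0}\Lambda'$.

Follow-up ends at time $\tau$. Within each arm, censoring is independent of the event time and the covariates. The marginal event and censoring hazards are continuous on $[0,\tau]$, and $\Lambda'>0$.

Let $R_1$ and $f_1$ be the at-risk probability and observed event density of the treated arm. Let $R_w$ and $f_w$ be those of the controls weighted by $w$, and put $R_0=R_{w_0}$. The population Cox score is
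$$U(\theta)=\int_0^\tau\Big\{f_1-\frac{e^\theta R_1}{e^\theta R_1+R_w}(f_1+f_w)\Big\}dt.\tag{6}$$
Let $\Psi(Q_w)$ be its root, with the treated arm and the censoring laws held fixed.

Set $A=e^{\theta_0}R_1$ and $\mu=AR_0/(A+R_0)$. Up to an affine transformation, the predicted influence function is
$$\phi(x)=\mu(\tau)\frac{S(\tau\mid x)}{S(\tau)}-\int_0^\tau\mu'(t)\frac{S(t\mid x)}{S(t)}\,dt.\tag{7}$$
Let $\alpha_0=-R_0'/R_0$ and $\alpha_1=-R_1'/R_1$ be the rates at which the two arms leave the risk set.

**Theorem 6.1.** *Suppose that $\alpha_1\le2\alpha_0$ on $[0,\tau]$. Then:*

**(i) Direction of the bias.** *If $\phi\in\operatorname{span}(h)$, then $\Psi(Q_{w^*})\le\theta_0$ for every generator and every baseline weight function. Equality holds only if the weighted control survival curve equals $S$ on all of $[0,\tau]$.*

**(ii) Exact robustness.** *A basis has zero calibration bias for all baseline weights if and only if its span contains $S(t\mid\cdot)$ for every $t\le\tau$.*

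**(iii) Sharp rate.** *Let $p\ge2$, and take as features $\phi$ and $S(i\tau/(p-1)\mid\cdot)$, $1\le i<p$. If $w^*/w_0\in[1/2,2]$, then*
$$|\Psi(Q_{w^*})-\theta_0|\le Cp^{-2}\,P\{(w^*-w_0)^2/w_0\}.$$
*Conversely, let $X=Y$ and $0<\delta\le1/2$. Every basis with $p$ features has calibration bias at most $-c\delta^2p^{-2}$ for some baseline with $|d/w_0-1|\le\delta$. The constants $c,C>0$ depend only on $\tau$ and the marginal hazards.*

**(iv) Infinite rank.** *$r^-(Q_0)=\infty$, and the conclusion of Theorem 5.2 holds at $Q_0$ for every $p$.*

The condition $\alpha_1\le2\alpha_0$ holds, for example, when the arms have the same censoring law and the hazard ratio is at most two.

A smaller log hazard ratio makes the treatment look better. By (i), errors left after balancing $\phi$ therefore all push toward a finding of benefit.

For (ii), take a conditional proportional hazards model whose linear predictor has infinite support. Its survival functions span an infinite-dimensional space, because a nonzero finite sum of exponentials has finitely many real zeros. No finite basis is then doubly robust, even if the conditional model is known exactly.

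By (iii), when the baseline weights are inconsistent, a worst-case bias of $O(n^{-1/2})$ requires at least a constant multiple of $n^{1/4}$ features.

## 7. Extensions and practical considerations

**Ways around the lower bound.** Theorem 5.2 counts regressions of functions of $Y$. It does not apply to a learner that returns the whole conditional distribution, or to queries $\varphi(X,Y)$ that emulate such a learner. It also imposes no restriction when the baseline weights are known.

**Choice of estimand.** Functionals that agree under a model can have different ranks. The lower bound in Theorem 6.1(iv) concerns the root of (6), without a proportional hazards restriction on the alternatives. Under that restriction, $\theta_0$ is also the log ratio of the two cumulative hazards at any fixed time. As a functional of the control law, this ratio has rank zero. One predicted survival probability makes it exactly doubly robust.

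**Nonsmooth estimands.** Assumption A1 excludes quantiles. The sufficiency of an estimating equation needs no smoothness: if $Q\psi_\eta=0$ identifies $\eta$, balancing the regression of $\psi_{\eta(Q_0)}(Y)$ removes the calibration bias. Our converse is proved only for smooth estimands.

## 8. Conclusion

We have characterized the smooth estimands that finitely many outcome predictions can protect against poor baseline weights. They are those of bounded curvature rank, or equivalently those that generically solve finitely many ordinary estimating equations. For these, iterated MEC is efficient under the product-rate condition. For the others, no estimator based on a bounded number of regressions avoids the $n^{-1/4}$ requirement.

Two questions remain open. The constant in Theorem 5.2 is not optimized in $p$, so the best rate for adaptive estimators with a growing number of regressions is unknown. It would also be useful to extend the characterization to sequential treatments.

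## Impact Statement

The results show when a calibrated analysis can be described as doubly robust. They also identify a bias toward treatment benefit that matters for externally controlled survival trials.

---

# Appendix

## A. Proof of Theorem 4.1 (Optimal basis)

The map $w\mapsto Q_w$ is linear and bounded in the supremum norm. Hence, for bounded $v$ with $Pv=0$,
$$\Psi(Q_{w_0+v})-\theta_0=P(\phi v)+\tfrac12H(v,v)+o(\|v\|_\infty^2).\tag{8}$$
The operator representing $H$ on $T$ sends $v$ to $q\,\mathbb E\{\phi_2(\cdot,X)v(X)\}$, minus a linear combination of $q$ and $q\phi$. It is therefore Hilbert–Schmidt, and its eigenfunctions with nonzero eigenvalues are bounded.

**Lower bound.** If $P(hv)=0$, the baseline $w_0+tv$ already satisfies (2), so calibration leaves it unchanged.

Suppose that $\phi\notin\operatorname{span}(h)$. Let $v$ be the residual from its $L_2(P)$ projection onto that span. By (8), the bias is $t\|v\|^2+O(t^2)$, so $\beta(h)=\infty$.

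Otherwise, $\{v:P(hv)=0\}$ is a subspace of $T$ of codimension at most $p-1$. If $\kappa_p^+>0$, it contains a nonzero $v\in\operatorname{span}(e_1^+,\dots,e_p^+)$. This $v$ satisfies $H(v,v)\ge\kappa_p^+\|v\|_G^2$, so (8) gives $\beta(h)\ge\kappa_p^+$. The same argument applies to $\kappa_p^-$.

**Upper bound.** Take the features (3), omitting any that vanish. The implicit function theorem applied to (2) gives
$$w_t^*=w_0+tu+o(t)$$
in the supremum norm, where $u-v\in\operatorname{span}(qh)$ and $P(hu)=0$. Thus $u$ is the orthogonal projection of $v$, in the norm $\|\cdot\|_G$, onto $\{u:P(hu)=0\}$. In particular, $\|u\|_G\le\|v\|_G$.

Since $\phi$ is balanced, the linear term in (8) is exactly zero. Let $u_k^\pm$ be the coordinate of $u$ along $e_k^\pm$. Then
$$H(u,u)=\sum_k\{\kappa_k^+(u_k^+)^2-\kappa_k^-(u_k^-)^2\}.$$
For $k<p$, balance gives $\sqrt{\kappa_k^+}u_k^++\sqrt{\kappa_k^-}u_k^-=0$, so the $k$th term vanishes. The remaining sum lies between $-\kappa_p^-\|u\|_G^2$ and $\kappa_p^+\|u\|_G^2$. ∎

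## B. Proof of Theorem 4.2 (Exact robustness)

Define the null space
$$N_Q=\{v\in T_Q:\Psi''(Q)(v,v')=0\text{ for all }v'\in T_Q\}.$$
When $r(Q)$ is finite, $N_Q$ has codimension $r(Q)$ in $T_Q$, and hence codimension $r(Q)+1$ in $V$.

Given $Q_*$, use A2 to choose $v_0\in V$ with $\Psi'(Q_*)v_0\neq0$. Near $Q_*$, define the normalized derivative
$$\ell_Q=\frac{\Psi'(Q)}{\Psi'(Q)v_0}.$$
The map $v\mapsto v-\ell_Q(v)v_0$ sends $T_{Q_*}$ into $T_Q$ and depends continuously on $Q$. For $Q$ close to $Q_*$, it preserves the definiteness of any given finite-dimensional subspace. Hence $r^+$ and $r^-$ are lower semicontinuous.

**Lemma B.1.** *Suppose that $r(Q)=s<\infty$ near $Q_*$. Let $v_1,\dots,v_s$ span a complement of $N_{Q_*}$ in $T_{Q_*}$, and define*
$$B(Q)=\Big[\frac{\Psi''(Q)(v_i,v_j)}{\Psi'(Q)v_0}\Big]_{i,j=1}^s.$$
*There is a neighborhood $O$ of $Q_*$ with the following properties.*

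*(a) If $Q,Q'\in O$ and $Q'-Q\in N_Q$, then $\Psi(Q')=\Psi(Q)$, $T_{Q'}=T_Q$ and $N_{Q'}=N_Q$.*

*(b) The matrix $B^{-1}$ is an affine function on $O\cap(Q_*+N_{Q_*})$.*

*(c) There is a continuously differentiable map $Q\mapsto\varphi_Q\in\mathcal B^{s+1}$ on $O$ with $N_Q=\{v\in V:\nu(\varphi_Qv)=0\}$.*

**Proof.** Differentiating $\ell$ in direction $v$ gives
$$D\ell_Q[v](v')=\frac{\Psi''(Q)\big(v,\ v'-\ell_Q(v')v_0\big)}{\Psi'(Q)v_0}.\tag{9}$$
The second argument lies in $T_Q$. Hence $D\ell_Q[v]=0$ for $v\in N_Q$.

*Local coordinates.* Put
$$\chi(Q)=\big(\Psi(Q),\ell_Q(v_1),\dots,\ell_Q(v_s)\big),\qquad W=\operatorname{span}(v_0,\dots,v_s).$$
By (9), $N_Q\subset\ker\chi'(Q)$. The restriction of $\chi'(Q_*)$ to $W$ is block triangular, with invertible diagonal blocks $\Psi'(Q_*)v_0$ and $B(Q_*)$. So $\ker\chi'(Q)$ has codimension $s+1$ near $Q_*$, and therefore equals $N_Q$.

This proves (c). The components of $\varphi_Q$ are $\dot\Psi_Q$ and its derivatives in the directions $v_i-\ell_Q(v_i)v_0$, $1\le i\le s$.

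We have $V=N_{Q_*}\oplus W$. By the inverse function theorem, some neighborhood $O$ of $Q_*$ has a $C^2$ parametrization
$$\Gamma(z,t)=Q_*+z+\omega(z,t),\qquad\omega(z,t)\in W,\qquad\chi(\Gamma(z,t))=t.$$
Here $z$ ranges over a ball in $N_{Q_*}$, and $t=(t_0,\dots,t_s)$ ranges over a ball in $\mathbb R^{s+1}$. The range of $\partial_z\Gamma$ is $N_\Gamma$. By (9), $\ell_{\Gamma(z,t)}$ does not depend on $z$. Denote it by $\bar\ell(t)$.

*The fibers are flat.* For $1\le i\le s$, let $y_i=\partial_{t_i}\Gamma$. Since $\chi'(\Gamma)y_i$ is the $i$th coordinate vector, these vectors span a complement of $N_\Gamma$ in $T_\Gamma$. For $v'\in T_\Gamma$, equation (9) gives
$$\partial_{t_i}\bar\ell(t)(v')=\frac{\Psi''(\Gamma)(y_i,v')}{\Psi'(\Gamma)v_0}.\tag{10}$$
By the symmetry of $\Psi''$, it follows that
$$N_\Gamma=\ker\bar\ell(t)\cap\bigcap_{i=1}^s\ker\partial_{t_i}\bar\ell(t).$$
This space does not depend on $z$. It is also the graph of $\partial_z\omega$. Hence $\partial_z\omega$ does not depend on $z$, and $\Gamma$ is affine in $z$.

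Now let $Q=\Gamma(z,t)$ and $Q'=\Gamma(z',t')$ satisfy $Q'-Q\in N_Q$. Both $Q'$ and $\Gamma(z',t)$ lie in $Q+N_Q$, and their difference lies in $W$. They are therefore equal. So $t'=t$, which proves (a).

*The inverse matrix.* Fix $t=\chi(Q_*)$. On this fiber, $T_\Gamma=T_{Q_*}$ and $N_\Gamma=N_{Q_*}$. Write $y_i=\sum_jC_{ij}(z)v_j$ modulo $N_{Q_*}$. The matrix $C(z)$ is affine in $z$, because $\Gamma$ is. Since $\bar\ell(t)(v_j)=t_j$, equation (10) gives $C(z)B(\Gamma)=I$. This proves (b). ∎

**Proof of part (i).** The function $r(\cdot)$ is bounded, integer-valued and lower semicontinuous. Within any nonempty open set, it therefore attains its maximum on a nonempty open subset. So it is locally constant on a dense open set.

Take $Q_*$ in this set and apply Lemma B.1. Identify $W$ with $\mathbb R^{s+1}$. For small $\eta\in W$, put
$$Q^\eta=Q_*+\eta,\qquad\psi_\eta=\varphi_{Q^\eta}-Q^\eta\varphi_{Q^\eta},\qquad\vartheta(\eta)=\Psi(Q^\eta).$$
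Then $Q\psi_\eta=(Q-Q^\eta)\varphi_{Q^\eta}$. Its derivative in $\eta$ at $(Q_*,0)$ is $\eta\mapsto-\nu(\varphi_{Q_*}\eta)$. This map is invertible because $W\cap N_{Q_*}=\{0\}$. The local root satisfies $Q-Q^\eta\in N_{Q^\eta}$, so Lemma B.1(a) gives $\Psi(Q)=\vartheta(\eta(Q))$.

**Proof of part (ii).** Since $r(Q_0)$ is maximal, the rank is constant near $Q_0$. Let $\psi^{(0)},\dots,\psi^{(r)}$ be the components of $\varphi_{Q_0}$. If $Q\in\mathcal Q$ has the same expectations of these functions, then $v=Q-Q_0\in N_{Q_0}$.

By convexity, $Q^{(u)}=Q_0+uv$ lies in $\mathcal Q$ for $0\le u\le1$. Let $\mathcal I$ be the set of $u\in[0,1]$ such that $\Psi$, $T$ and $N$ are constant on the segment from $Q_0$ to $Q^{(u)}$. It is an interval containing $0$.

At every point of $\mathcal I$ the rank is maximal, so Lemma B.1 applies with the same vectors $v_0,\dots,v_r$. Hence $\mathcal I$ is relatively open. Moreover, $B(Q^{(u)})^{-1}$ is locally affine on $\mathcal I$, so it equals a single affine matrix function $C(u)$.

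Let $\bar u=\sup\mathcal I$ and $\bar Q=Q^{(\bar u)}$. By continuity, $\Psi(\bar Q)=\Psi(Q_0)$, and $\Psi'(\bar Q)$ vanishes on $T_{Q_0}$. Assumption A2 then gives $T_{\bar Q}=T_{Q_0}$ and $\Psi'(\bar Q)v_0\ne0$. Continuity also gives $N_{Q_0}\subset N_{\bar Q}$ and $C(\bar u)B(\bar Q)=I$. Thus $B(\bar Q)$ is invertible, and $N_{\bar Q}=N_{Q_0}$.

It follows that $\bar u\in\mathcal I$. Hence $\mathcal I=[0,1]$ and $\Psi(Q)=\Psi(Q_0)$.

Finally, (2) with the stated features says exactly that $Q_{w^*}\psi^{(i)}=Q_0\psi^{(i)}$ for every $i$. ∎

## C. Proof of Theorem 5.1 (Iterated MEC)

Put $D_*=Q_*\partial_\eta\psi_{\eta_*}$. Choose a closed ball around $\eta_*$, and then $O$, so small that
$$\|D_*^{-1}Q\partial_\eta\psi_\eta-I\|_{\rm op}\le\tfrac14$$
on the ball for all $Q\in O$. Shrink $O$ so that $\eta(Q)$ lies in the concentric ball of half the radius.

Write $\eta_0=\eta(Q_0)$, $\psi=\psi_{\eta_0}$ and $m=\mathbb E(\psi\mid X)$. Fix round $j$, and condition on the learner and the earlier folds. Let $M(\eta)$ be the left side of (4), and put $\epsilon_j=\|\hat m_j-m\|$. All bounds below are uniform over the stated problems.

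**Augmented version.** When $\hat w=d$,
$$\begin{aligned}M(\eta_0)={}&P_n\{w_0(\psi-m)\}+\tilde P_Nm+P_n\{(d-w_0)(\psi-m)\}\\&+\big[\tilde P_N(\hat m_j-m)-P_n\{d(\hat m_j-m)\}\big].\end{aligned}$$
The first two terms are centered. The third is centered and has standard deviation $O(\delta_dn^{-1/2})$. The bracket has mean $P\{(w_0-d)(\hat m_j-m)\}$ and standard deviation $O(\epsilon_jn^{-1/2})$. Therefore
$$M(\eta_0)=P_n\{w_0(\psi-m)\}+\tilde P_Nm+O_p\{\delta_d\epsilon_j+(\delta_d+\epsilon_j)n^{-1/2}\}.\tag{11}$$

**MEC version.** Suppose that $\epsilon_j=o_p(1)$, which the induction below verifies for $j\ge1$. At $\lambda=0$, the imbalance in (1) is $O_p(\delta_d+n^{-1/2})$. By the Gram condition, its Jacobian in $\lambda$ is uniformly positive definite on a fixed ball, with probability tending to one. Hence (1) has a solution with
$$\|\hat w-d\|_\infty=O_p(\delta_d+n^{-1/2}).$$
Replacing $d$ by $\hat w$ adds
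$$P_n\{(\hat w-d)(\psi-m)\}+P_n\{(\hat w-d)(m-\hat m_j)\}$$
to $M(\eta_0)$. The first term is centered given the covariates of the fold, so it is $o_p(n^{-1/2})$. The second is $O_p\{(\delta_d+n^{-1/2})\epsilon_j\}$. Thus (11) still holds, up to $o_p(n^{-1/2})$.

**The root.** The family $\{\partial_\eta\psi_\eta\}$ is compact in the supremum norm, and $P_n|\hat w-w_0|=o_p(1)$. Hence $M'(\eta)=Q_0\partial_\eta\psi_\eta+o_p(1)$ uniformly on the ball.

With probability tending to one, the map $\eta\mapsto\eta-D_*^{-1}M(\eta)$ therefore has Lipschitz constant at most $1/2$. Since $M(\eta_0)=o_p(1)$, it sends a small ball around $\eta_0$ into itself. So (4) has a unique root, and
$$\hat\eta_j-\eta_0=-\{Q_0\partial_\eta\psi_{\eta_0}+o_p(1)\}^{-1}M(\eta_0).\tag{12}$$

**Conclusion.** We have $\epsilon_0=O(1)$, and $\epsilon_j=O(\delta_m+|\hat\eta_{j-1}-\eta_0|)$ for $j\ge1$. Induction using (11) and (12) gives
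$$|\hat\eta_j-\eta_0|=O_p(n^{-1/2}+\delta_d\delta_m+\delta_d^{j+1}).$$
In round $J$, the remainder in (11) is thus $O_p(\delta_d\delta_m+\delta_d^{J+1})+o_p(n^{-1/2})$. Implicit differentiation gives
$$\dot\Psi_{Q_0}=-\vartheta'(\eta_0)(Q_0\partial_\eta\psi_{\eta_0})^{-1}\psi.$$
The delta method now proves (5) for one pass. Each fold is last in exactly one rotation, so averaging proves (5) for $\hat\theta$. ∎

## D. Proofs of Theorems 5.2 and 5.3 (Lower bound and characterization)

**Construction.** Put $s=p+1$. By hypothesis, there are bounded functions $b=(b_1,\dots,b_s)$ such that each direction $b_iQ$ lies in $T_Q$ and the matrix
$$K=[\Psi''(Q)(b_iQ,b_jQ)]_{i,j}$$
is definite. Rescale so that $|b(y)|\le1/2$ for all $y$. Let $\kappa>0$ be the smallest absolute eigenvalue of $K$.

Let $X$ be uniform on $\{\pm1,\dots,\pm M\}$. Draw $\sigma(1),\dots,\sigma(M)$ independently and uniformly from the unit sphere of $\mathbb R^s$, and set $\sigma(-x)=-\sigma(x)$. Independently, draw $\zeta$ uniformly from the unit ball. For $\delta\le1/2$, define
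$$Y\mid X=x\ \sim\ \{1+\sigma(x)^\top b\}Q,\qquad w_0(x)=1+\delta\zeta^\top\sigma(x),\qquad d\equiv1.$$
The labeled outcome law is $Q$. The target law is
$$Q_0=(1+\delta\zeta^\top\Sigma_Mb)Q,\qquad\Sigma_M=\frac1M\sum_{x=1}^M\sigma(x)\sigma(x)^\top.$$
Taylor's theorem gives, uniformly in $M$, $\sigma$ and $\zeta$,
$$\theta_0=\Psi(Q)+\tfrac12\delta^2\zeta^\top\Sigma_MK\Sigma_M\zeta+o(\delta^2).\tag{13}$$
Also, $\Sigma_M\to I/s$ in probability as $M\to\infty$.

**Information in the queries.** The answer to a query $\varphi$ is $Q\varphi+\sigma(\cdot)^\top Q(b\varphi)$. It reveals the projection of every $\sigma(x)$ on one direction chosen by the estimator. By supplying extra information if necessary, we may assume that exactly $p$ orthonormal directions are revealed.

Let $\mathcal T$ consist of the samples, the estimator's random seed and the answers. Let $\Pi$ project onto the revealed directions, and let $u$ be a unit vector orthogonal to them. Both are functions of $\mathcal T$.

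Introduce a reference law $\mathbb P_0$ under which the samples are independent of $(\sigma,\zeta)$. Their covariates are uniform, their outcomes are independent draws from $Q$, and queries are answered by the same formula as before. Under $\mathbb P_0$, $\zeta$ is independent of $(\sigma,\mathcal T)$.

After each query, the vectors $\sigma(1),\dots,\sigma(M)$ remain conditionally independent under $\mathbb P_0$. The unrevealed component of each is uniform on a sphere in the unrevealed subspace. This follows by induction, because the next direction is a function of what has already been observed. In particular, given $\mathcal T$, the variables $u^\top\sigma(x)$, $1\le x\le M$, are independent and centered.

**One coordinate of $\zeta$ stays hidden.** The actual joint law has density
$$L=\prod_{j=1}^n\{1+\sigma(X_j)^\top b(Y_j)\}\prod_{i=1}^N\{1+\delta\zeta^\top\sigma(\tilde X_i)\}$$
with respect to $\mathbb P_0$.

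Let $E$ be the event that all $n+N$ covariates have distinct absolute values. These absolute values are independent and uniform under the actual law, so $\mathbb P(E^c)\le(n+N)^2/M$.

On $E$, the conditional expectation $\mathbb E_0(L\mid\mathcal T,\zeta)$ is obtained by replacing every $\sigma$ in $L$ by $\Pi\sigma$. It therefore depends on $\zeta$ only through $\Pi\zeta$. Hence, under the actual law and on $E$, the coordinate $u^\top\zeta$ is uniform on $[-\rho,\rho]$ given $(\mathcal T,\Pi\zeta)$, where
$$\rho^2=1-|\Pi\zeta|^2\ge1-|\zeta|^2.$$

**Conclusion.** Given $(\mathcal T,\Pi\zeta)$, the quantity $\zeta^\top K\zeta$ is a quadratic polynomial in $u^\top\zeta$. Its leading coefficient has absolute value at least $\kappa$. Such a polynomial lies within $\epsilon$ of any fixed number on a set of length at most $4\sqrt{\epsilon/\kappa}$. Thus, for every $\mathcal T$-measurable $Z$ and every $\rho_0>0$,
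$$\mathbb P(|Z-\zeta^\top K\zeta|\le\epsilon)\le\mathbb P(E^c)+\mathbb P(1-|\zeta|^2\le\rho_0^2)+\frac{2\sqrt{\epsilon/\kappa}}{\rho_0}.$$
Choose $\rho_0$, and then $\epsilon$, so that the last two terms sum to at most $1/4$. These choices depend only on $s$ and $\kappa$.

Choose $\delta_0$ small and $M$ large. We can then ensure that $\mathbb P(E^c)\le1/8$ and, by (13), that
$$\big|2s^2\delta^{-2}\{\theta_0-\Psi(Q)\}-\zeta^\top K\zeta\big|\le\epsilon/2$$
with probability at least $7/8$.

Take $Z=2s^2\delta^{-2}\{\hat\theta-\Psi(Q)\}$ and $c=\epsilon/(4s^2)$. The preceding bounds give $\mathbb P(|\hat\theta-\theta_0|<c\delta^2)\le1/2$. This probability is an average over $(\sigma,\zeta)$, so the same bound holds for some fixed $(\sigma,\zeta)$. Theorem 5.2 follows. The argument used only two continuous derivatives of $\Psi$ near $Q$. ∎

**Proof of Theorem 5.3.** Theorem 4.2(i) shows that (i) implies (ii), with $k=r+1$.

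Suppose that (ii) holds. Apply one pass of the augmented version in Theorem 5.1, with $\delta_m=0$, $\delta_d=n^{-a}$ and $J=\lceil1/(2a)\rceil$. Since $\delta_d^{J+1}=o(n^{-1/2})$, this proves (iii) with $p=kJ$. The efficiency statement also follows from (5).

Finally, suppose that $r=\infty$, and fix $p$. By lower semicontinuity, the set of laws with $\max(r^+,r^-)>p$ is nonempty and open. It therefore meets every dense set. Let $Q$ be such a law, and let $O$ be any neighborhood of it.

Apply Theorem 5.2 with $\delta=n^{-a}$. For large $n$, the resulting problems lie in $\mathcal M_n(O)$. In them, the error is at least $cn^{-2a}$ with probability at least $1/2$. Since $2a<1/2$, condition (iii) fails. ∎

## E. Proof of Theorem 6.1 (Weighted Cox regression)

Write the weighted control survival function as $S(1+z)$, so that
$$z(t)=\frac{P\{(w-w_0)S(t\mid\cdot)\}}{S(t)}.$$
The law $Q_w$ has a bounded density with respect to $Q_0$. Hence $z$ is absolutely continuous on $[0,\tau]$, with $z>-1$ and $z(0)=0$. Independent censoring gives
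$$R_w=R_0(1+z),\qquad f_w=R_0\{\Lambda'(1+z)-z'\},\qquad f_1=A\Lambda'.$$
The score (6) is strictly decreasing in $\theta$ and changes sign. Therefore $\Psi(Q_w)-\theta_0$ has the sign of $U(\theta_0)$.

**An exact decomposition.** Substitution in (6) gives
$$U(\theta_0)=\int_0^\tau\frac{AR_0\,z'}{A+R_0(1+z)}\,dt=\int_0^\tau\mu z'\,dt-\int_0^\tau k(t,z)\,zz'\,dt,$$
where
$$k(t,y)=\frac{AR_0^2}{(A+R_0)\{A+R_0(1+y)\}}.$$
Integration by parts shows that $\int_0^\tau\mu z'\,dt=P\{(w-w_0)\phi\}$, with $\phi$ as in (7).

Put $\Phi(t,z)=\int_0^zy\,k(t,y)\,dy$, which is nonnegative. The chain rule applied to $\Phi(t,z(t))$ yields
$$U(\theta_0)=P\{(w-w_0)\phi\}-\mathcal E(z),\qquad\mathcal E(z)=\Phi(\tau,z(\tau))-\int_0^\tau\partial_t\Phi(t,z(t))\,dt.\tag{14}$$

Let $\pi_y=R_0(1+y)/\{A+R_0(1+y)\}$, which lies in $(0,1)$. Direct differentiation gives
$$\partial_t\log k(t,y)=-\alpha_0+(1-\pi_0-\pi_y)(\alpha_1-\alpha_0).$$
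By hypothesis, $|\alpha_1-\alpha_0|\le\alpha_0$. Also, $|1-\pi_0-\pi_y|\le\max(\pi_0,1-\pi_0)$. Hence
$$\partial_t\log k(t,y)\le-\alpha_0\min(\pi_0,1-\pi_0)<0.$$
It follows that $\partial_t\Phi(t,z)<0$ whenever $z\ne0$. Thus $\mathcal E(z)>0$ unless $z\equiv0$ on $[0,\tau]$.

Now suppose that $w/w_0\in[1/2,2]$. Then $z\in[-1/2,1]$, so $k$ and $-\partial_tk$ lie between positive constants. The root of $U$ stays in a fixed compact set, on which $-U'$ also lies between positive constants. Consequently,
$$\mathcal E(z)\asymp z(\tau)^2+\int_0^\tau z^2dt,\qquad|\Psi(Q_w)-\theta_0|\asymp|U(\theta_0)|,\tag{15}$$
with constants that depend only on $\tau$ and the marginal hazards. Since $\mathcal E$ is of second order, (14) also confirms that (7) is the predicted influence function up to an affine transformation.

**Part (i).** If $\phi$ is balanced, (14) gives $U(\theta_0)=-\mathcal E(z)$, and the claim follows.

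**Part (ii).** If every $S(t\mid\cdot)$ is balanced, then $z\equiv0$ and the bias vanishes.

Otherwise, let $v$ be the nonzero residual of some $S(t_0\mid\cdot)$ from its $L_2(P)$ projection onto $\operatorname{span}(h)$. For small $\epsilon\neq0$, the baseline $w_0+\epsilon v$ is already calibrated and has $z(t_0)\neq0$. Choose the sign of $\epsilon$ so that $\epsilon P(v\phi)\le0$. Then (14) gives $U(\theta_0)<0$.

**Part (iii), upper bound.** Put $D=Sz$ and $v=w^*/w_0-1$. Let $f_0=-S'$. Then
$$D'(t)=-f_0(t)\,\mathbb E_{w_0P}\{v(X)\mid Y=t\}.$$
Jensen's inequality gives $\int_0^\tau(D')^2dt\le CP(w_0v^2)$. Calibration makes $D$ vanish at the points $i\tau/(p-1)$, $0\le i<p$. Applying Cauchy–Schwarz between consecutive points gives
$$\int_0^\tau D^2dt\le\Big(\frac{\tau}{p-1}\Big)^2\int_0^\tau(D')^2dt.$$
Since $\phi$ is balanced and $z(\tau)=0$, equations (14) and (15) give the result.

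**Part (iii), lower bound.** Let $X=Y$. Divide $[0,\tau]$ into $2p$ equal intervals. Let $H_i$ equal $1$ on the first half of interval $i$, $-1$ on its second half, and $0$ elsewhere. For $\xi\in[-1,1]^{2p}$, define
$$v_\xi=\delta\Big(\min_{[0,\tau]}f_0\Big)\sum_i\xi_iH_i/f_0$$
on $[0,\tau]$, and set $v_\xi=0$ elsewhere. Then $|v_\xi|\le\delta$ and $P(w_0v_\xi)=0$.

The equations $P(w_0v_\xi h)=0$ impose at most $p$ linear constraints on $\xi$. An extreme point of the resulting section of the cube has at least $p$ coordinates equal to $\pm1$. Take such a point, and reverse its sign if necessary so that $P(w_0v_\xi\phi)\le0$.

The baseline $d=w_0(1+v_\xi)$ is already calibrated. On at least half of the intervals, $|D|$ is a tent function of height $\delta\tau\min f_0/(4p)$. Hence $\int_0^\tau z^2dt\ge c\delta^2p^{-2}$, and (14) and (15) give the claim.

**Part (iv).** The integrand of (6) is smooth in $(\theta,z)$ and affine in $z'$. The implicit function theorem therefore shows that $\Psi$ is smooth near $Q_0$.

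For $v\in T_{Q_0}$, let $S(1+\epsilon z_v)$ be the survival function of $Q_0+\epsilon v$. The linear term $\int\mu z_v'\,dt$ vanishes, so (14) and (15) imply
$$\Psi''(Q_0)(v,v)\le-c\int_0^\tau z_v^2\,dt.$$
The directions in $T_{Q_0}$ that are supported on $[0,\tau]$ form an infinite-dimensional space modulo null functions. On this space, $z_v\equiv0$ only when $v=0$ almost everywhere. Hence $r^-(Q_0)=\infty$, and the proof of Theorem 5.2 applies for every $p$. ∎
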